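# Exact Steering Times for the State Transition and State Covariance Operators of a Reversible LTI System in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear time-invariant (LTI) system on a separable, infinite-dimensional Hilbert space under bounded time-varying state feedback. The free dynamics is a strongly continuous group, and the input operator is bounded. Let $T_0$ be the infimum of the times at which the system is exactly controllable. We prove that every invertible operator can be made the closed-loop state transition operator at time $T$ if and only if $T>2T_0$. In that case, the gain can be chosen to depend continuously on the target, which is impossible in finite dimensions $n\ge2$. For the state covariance, the threshold is $T_0$: from a compact injective covariance, all injective covariances with comparable eigenvalues are reachable if and only if $T>T_0$, and no others are ever reachable. The results apply to transport, wave, and Schrödinger equations with distributed control.

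## I. Introduction

Our object of study is the system
$$
\dot x(t)=Ax(t)+Bu(t),\qquad 0\le t\le T, \tag{1}
$$
whose state lies in a separable, infinite-dimensional Hilbert space $\mathcal X$ and whose input lies in a separable Hilbert space $\mathcal U$. The operator $A$ generates a strongly continuous group $e^{tA}$, and $B$ is bounded.

Closing the loop with $u(t)=K(t)x(t)$ gives $x(t)=\Phi(t)x(0)$, where the state transition operator solves
$$
\Phi(t)x=e^{tA}x+\int_0^t e^{(t-s)A}BK(s)\Phi(s)x\,\mathrm ds. \tag{2}
$$
If $x(0)$ is random with covariance $\Sigma_0$, then $x(t)$ has covariance
$$
\Sigma(t)=\Phi(t)\Sigma_0\Phi(t)^*. \tag{3}
$$
The operator $\Phi(T)$ always belongs to the group $\mathrm{GL}(\mathcal X)$ of bounded invertible operators. We ask when all elements of this group occur, and how much time this takes. Open-loop controllability does not settle the question, because one gain must serve all initial states and $\Phi(t)$ must remain invertible along the way.

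For $\mathcal X=\mathbb R^n$, the question was raised by Brockett [1]. Abdelgalil and Georgiou [2] proved that a controllable LTI system reaches every matrix of positive determinant in any positive time. Their proof uses Ballantine's factorization into five positive definite matrices [3]. They also showed that, for $n\ge 2$, the gain cannot depend continuously on the target, which refutes a conjecture in [1]. Liu, Zhang, and Tsiotras [4], whose work is our starting point, treated time-varying systems. Their controllability theorem for the transition matrix assumes five consecutive intervals of controllability, whereas one interval suffices for the covariance (see also [5]). They ask whether the five-interval assumption can be weakened, and whether the topological obstruction persists for time-varying systems. Related finite-dimensional work concerns the assignment of Floquet multipliers [6] and uniform global attainability [7].

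In infinite dimensions, the number of intervals matters even for an LTI system. Waves propagate at finite speed, so an interval of controllability must be longer than a threshold $T_0$ that is typically positive. The feedback results known to us in this setting prescribe a decay rate [8], [9], or make the closed loop similar to a stable target system [10], [11]. They do not prescribe the transition operator itself. Over the complex field, one could adapt the argument of [2], [4] by using Phillips' factorization into seven positive operators [12]. That route spends one interval on each factor, hence more than $7T_0$ in total, and it addresses neither the minimal time nor continuity.

This paper makes three *contributions* for the class of systems (1). First, we show that the transition operator is controllable exactly when $T>2T_0$. Second, we construct, for every such $T$, a feedback law that is continuous on the whole of $\mathrm{GL}(\mathcal X)$. Third, we determine all covariances reachable from a compact injective one when $T>T_0$, and show that this threshold is sharp. The same method assigns the Floquet spectrum with any period $T>T_0$.

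The proofs do not use positive factors. We find an infinite-dimensional subspace that can be manipulated almost freely in an arbitrarily short time. We then use it as a working register, so that the rest of the state has to be overwritten only twice. Computing with a register that is already full is an idea familiar from catalytic computation [13]. The selection of almost orthogonal subsequences and the infinite direct sum trick come from Kuiper's proof that $\mathrm{GL}(\mathcal X)$ is contractible [14].

Sections II and III state the problems and the results. Section IV factors invertible operators, and Section V realizes the factors by feedback. Sections VI and VII treat the transition operator and the covariance, respectively. Examples and open questions follow in Sections VIII and IX. Three auxiliary proofs are deferred to the Appendix.

## II. Problem Formulation

The scalars may be real or complex. The hypotheses stated with (1) are in force throughout, and $T>0$. Continuity of an operator-valued map refers to the operator norm.

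A *gain* is a bounded, strongly measurable map $K:[0,T]\to\mathcal L(\mathcal X,\mathcal U)$. Gains carry the norm $\operatorname{ess\,sup}_t\|K(t)\|$. Let $\mathcal R_T\subseteq\mathrm{GL}(\mathcal X)$ be the set of operators $\Phi(T)$ produced by gains. The transition operator is *controllable* on $[0,T]$ if $\mathcal R_T=\mathrm{GL}(\mathcal X)$.

**Problem 1.** Determine all $T$ for which the transition operator is controllable on $[0,T]$.

**Problem 2.** Determine all $T$ for which a gain reaching $\Phi_{\mathrm f}$ can be chosen as a continuous function of $\Phi_{\mathrm f}\in\mathrm{GL}(\mathcal X)$.

By a *covariance* we mean a compact, injective, self-adjoint operator $\Sigma\succeq0$. This includes the covariance of every nondegenerate Gaussian measure on $\mathcal X$. Its eigenvalues, repeated according to multiplicity, are $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\dots>0$.

**Problem 3.** Given a covariance $\Sigma_0$, let $\mathcal S_T=\{\Phi\Sigma_0\Phi^*:\Phi\in\mathcal R_T\}$. For an exactly controllable system, determine which covariances can be reached, and for which $T$ the set $\mathcal S_T$ contains all of them.

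## III. Main Results

We write $M\succ0$ if $M\succeq cI$ for some $c>0$. Define
$$
\hat B(t)=e^{-tA}B,\qquad W(s,t)=\int_s^t\hat B(r)\hat B(r)^*\,\mathrm dr,
$$
where integrals of operators are taken in the strong sense. Time invariance gives
$$
W(s+\sigma,t+\sigma)=e^{-\sigma A}W(s,t)e^{-\sigma A^*}. \tag{4}
$$
System (1) is exactly controllable on $[0,t]$ if and only if $W(0,t)\succ0$ [15]. Let
$$
T_0=\inf\{t>0:W(0,t)\succ0\}\in[0,\infty].
$$
Since $W(0,t)$ is nondecreasing and continuous in $t$, we have $W(s,t)\succ0$ exactly when $t-s>T_0$.

**Theorem 1.** *The following statements are equivalent.*

*i) $\mathcal R_T=\mathrm{GL}(\mathcal X)$.*

*ii) There is a continuous map that assigns to each $\Phi_{\mathrm f}\in\mathrm{GL}(\mathcal X)$ a gain for which $\Phi(T)=\Phi_{\mathrm f}$.*

*iii) $T>2T_0$, that is, system (1) is exactly controllable on $[0,T/2]$.*

**Theorem 2.** *Let $\Sigma_0$ be a covariance. Let $\mathcal E$ be the set of covariances $\Sigma_{\mathrm f}$ such that*
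$$
0<\inf_k\frac{\lambda_k(\Sigma_{\mathrm f})}{\lambda_k(\Sigma_0)}\le\sup_k\frac{\lambda_k(\Sigma_{\mathrm f})}{\lambda_k(\Sigma_0)}<\infty .
$$
*Then $\mathcal S_T\subseteq\mathcal E$ for every $T$, and $\mathcal S_T=\mathcal E$ if and only if $T>T_0$.*

The proof of Theorem 2 also yields a spectral assignment result.

**Corollary 1.** *Let $T>T_0$, and let $\Omega\subset\mathbb C\setminus\{0\}$ be nonempty and compact. If the scalars are real, assume that $\Omega$ is symmetric about the real axis. Then some $T$-periodic gain has a monodromy operator $\Phi(T)$ with spectrum $\Omega$.*

**Remark 1.** The group hypothesis is necessary in Theorem 1. Suppose that $A$ only generates a semigroup, and that some closed-loop evolution family has $\Phi(T,0)$ invertible. Then $\Phi(h,0)$ and $\Phi(T,T-h)^*$ are bounded below uniformly in $h$. They differ from $e^{hA}$ and $e^{hA^*}$ by $O(h)$ in norm. Hence $e^{hA}$ is invertible for small $h$, and $A$ generates a group.

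**Remark 2.** Time invariance cannot be dropped either. Take real scalars, $\mathcal X=\mathcal V\oplus\mathbb R$, $A=0$, and $T=3$. Let $B(t)$ be the projection onto $\mathbb R$ for $1<t<2$, and onto $\mathcal V$ otherwise. This system is exactly controllable on both halves of $[0,3]$. Its closed-loop transition operators over $[0,1]$ and $[1,2]$ have the forms
$$
\begin{bmatrix}a&b\\0&1\end{bmatrix},\qquad\begin{bmatrix}I&0\\c&d\end{bmatrix},
$$
with $a$ invertible and $d>0$. The last row of $\Phi(3)$ is therefore $[\,ca\;\;cb+d\,]$, which cannot equal $[\,0\;\;{-1}\,]$. Thus $-I$ is not reachable.

## IV. Continuous Factorization of Invertible Operators

This section does not involve the dynamics. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. A *selection* is an isometry $w$ of $\ell^2$ with $we_n=e_{m_n}$ and $m_1<m_2<\cdots$. Two selections are *disjoint* if their index sets $\{m_n\}$ are disjoint. Lemmas 1 and 2 are proved in the Appendix.

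**Lemma 1.** *Let $\mathcal C\subset\mathcal L(\ell^2)$ be norm compact, $\eta>0$, and $m\ge1$. There are pairwise disjoint selections $w_0,\dots,w_m$ such that $\|w_i^*Cw_j\|\le\eta$ for all $C\in\mathcal C$ and $i\ne j$.*

**Lemma 2.** *Let $P$ be an orthogonal projection of infinite rank on $\mathcal X$. To each orthogonal projection $Q$ of infinite rank one can assign, continuously in $Q$, an isometry $R:\ell^2\to\mathcal X$ such that*
$$
R^*PR\succeq\tfrac18I,\qquad R^*QR\succeq\tfrac18I .
$$

Call a closed subspace $S$ *balanced* if $S$ and $S^\perp$ are both infinite-dimensional. Given such an $S$, let $P$ and $P^\perp$ be the orthogonal projections onto $S$ and $S^\perp$. Block matrices refer to $\mathcal X=S^\perp\oplus S$. The invertible operators that change only the $S$-component of a vector form the group
$$
\mathcal G_S=\{G\in\mathrm{GL}(\mathcal X):\operatorname{range}(G-I)\subseteq S\}=\{G\in\mathrm{GL}(\mathcal X):P^\perp G=P^\perp\}.
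$$
A *shear* is an operator $I+N$ with $N^2=0$. Its inverse is $I-N$. We put $\nu(F)=\|F\|+\|F^{-1}\|$. A quantity is *bounded in terms of* certain data if it is at most a nondecreasing function of those data.

**Lemma 3.** *Fix $\varepsilon>0$. Let $\rho=[\,a\;\;b\,]:S^\perp\oplus S\to S^\perp$ satisfy $bb^*\succ0$. Then*
$$
\rho=P^\perp(I+N)G,
$$
*where $G\in\mathcal G_S$, $N^2=0$, and $\|N\|\le\varepsilon$. Both $G$ and $N$ are continuous in $\rho$, and $\nu(G)$ is bounded in terms of $\|\rho\|$ and $\|(bb^*)^{-1}\|$, independently of $S$.*

*Proof.* With $\lambda=\|b\|/\varepsilon$, take
$$
N=\begin{bmatrix}0&b/\lambda\\0&0\end{bmatrix},\qquad
G=\begin{bmatrix}I&0\\ \lambda b^*(bb^*)^{-1}(a-I)&\lambda I\end{bmatrix}.
$$
The first row of $(I+N)G$ is $[\,a\;\;b\,]$. The remaining claims follow from these formulas. ∎

Thus, once the $S$-component has been loaded and amplified, an arbitrarily small shear can overwrite the $S^\perp$-component. Two such steps suffice for any target.

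**Proposition 1.** *Fix a balanced $S$ and $\varepsilon>0$. Every $F\in\mathrm{GL}(\mathcal X)$ can be written as*
$$
F=G_3(I+N_2)G_2(I+N_1)G_1, \tag{5}
$$
*where $G_i\in\mathcal G_S$, $N_i^2=0$, and $\|N_i\|\le\varepsilon$. The factors are continuous in $F$, and each $\nu(G_i)$ is bounded in terms of $\nu(F)$.*

*Proof.* The orthogonal projection $Q$ onto $F^{-1}S$ is continuous in $F$. Let $R$ be given by Lemma 2. Fix a unitary $\iota:\ell^2\to S^\perp$, and put $\rho=\iota R^*$. Since $F^{-1}P(F^{-1})^*\succeq\|F\|^{-2}Q$, we have
$$
\rho P\rho^*\succeq\tfrac18I,\qquad(\rho F^{-1})P(\rho F^{-1})^*\succeq\tfrac18\|F\|^{-2}I .
$$
Lemma 3 therefore applies to both $\rho$ and $\rho F^{-1}$. Write the results as
$$
\rho=P^\perp(I+N_1)G_1,\qquad\rho F^{-1}=P^\perp(I-N_2)G_3^{-1}.
$$
Define $G_2=(I-N_2)G_3^{-1}FG_1^{-1}(I-N_1)$, so that (5) holds. Then
$$
P^\perp G_2=\rho G_1^{-1}(I-N_1)=P^\perp ,
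$$
and hence $G_2\in\mathcal G_S$. Continuity and the bounds come from Lemmas 2 and 3. ∎

We also need to join each element of $\mathcal G_S$ to the identity with uniform bounds. The next lemma, a quantitative form of Kuiper's theorem, is proved in the Appendix.

**Lemma 4.** *Fix a balanced $S$. There is an integer $q$ such that every $G\in\mathcal G_S$ is a product $(I+M_q)\cdots(I+M_1)$ of shears in $\mathcal G_S$. Each $M_i$ is continuous in $G$ and bounded in terms of $\nu(G)$.*

## V. Feedback Gains on Short and Long Intervals

A *trajectory* on $[a,b]$ is a map $Z:[a,b]\to\mathcal L(E,\mathcal X)$, with $E=\mathcal X$ or $E=\ell^2$, of the form
$$
Z(t)=Z(a)+\int_a^t\hat B(s)V(s)\,\mathrm ds .
$$
Its *input* $V:[a,b]\to\mathcal L(E,\mathcal U)$ is bounded and strongly measurable. We use three elementary facts.

- **(T1)** Trajectories are Lipschitz in norm. Constants, sums, concatenations, and right multiples $Z(t)M$ are trajectories. The shift $e^{-\sigma A}Z(t-\sigma)$ is a trajectory on $[a+\sigma,b+\sigma]$.
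- **(T2)** For any gain, $X(t)=e^{-tA}\Phi(t)$ is a trajectory with $X(0)=I$ and invertible values. Conversely, any such trajectory arises from the gain $K(t)=V(t)X(t)^{-1}e^{-tA}$, which is continuous in $V$.
- **(T3)** If $b-a>T_0$, then $\Gamma(t)=W(a,t)W(a,b)^{-1}$ is a trajectory from $0$ to $I$. Hence $Z_a+\Gamma(t)(Z_b-Z_a)$ joins any two operators $Z_a$ and $Z_b$.

Assume $T_0<\infty$ for the rest of this section. Then
$$
W(0,\delta)\text{ is not compact for any }\delta>0. \tag{6}
$$
Otherwise (4) would make $W(0,n\delta)$ compact for all $n$, although it is invertible for large $n$.

The first lemma finds infinitely many directions along which the system can move in an almost straight line in a short time. These directions need not lie in the range of $B$.

**Lemma 5.** *Let $\delta>0$. There is an operator $J\in\mathcal L(\ell^2,\mathcal X)$, bounded below, with the following property. For every integer $k\ge1$, there are a trajectory $Z_k:[0,\delta]\to\mathcal L(\mathcal X)$ with $Z_k(0)=0$ and a nondecreasing Lipschitz function $\theta_k$ with $\theta_k(0)=0$ and $\theta_k(\delta)=1$ such that*
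$$
\|Z_k(t)x-\theta_k(t)x\|\le\frac{\|x\|}{k}\qquad\text{for }t\in[0,\delta],\ x\in\overline{\operatorname{span}}\{Je_l:l\ge k\}. \tag{7}
$$

*Proof.* By (6), there is an orthonormal sequence $x_n$ with $\inf_n\|W(0,\delta)x_n\|>0$. The curves $\gamma_n(t)=W(0,t)x_n$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, we may assume that $\langle\gamma_n(t),\gamma_n(s)\rangle$ converges uniformly on $[0,\delta]^2$. The limit is a positive semidefinite kernel. It therefore equals $\langle\gamma(t),\gamma(s)\rangle$ for a curve $\gamma$ in an auxiliary Hilbert space. This curve is Lipschitz, and $\gamma(0)=0\ne\gamma(\delta)$.

A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative [16, Ch. 5]. Hence $\dot\gamma(t_0)=\mu z$ for some $t_0\in(0,\delta)$, some $\mu>0$, and some unit vector $z$.

Put $\eta_k=1/(10k)$. For $0<h_k<\delta-t_0$, let $[t]_k$ be the point of $[t_0,t_0+h_k]$ nearest to $t$, and set
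$$
\theta_k(t)=\frac{[t]_k-t_0}{h_k},\qquad D_k(t)=\frac{W(t_0,[t]_k)}{\mu h_k},\qquad d_k(t)=\frac{\gamma([t]_k)-\gamma(t_0)}{\mu h_k}.
$$
Each $D_k$ is a trajectory starting at $0$. Choose $h_k$ so small that $\|d_k(t)-\theta_k(t)z\|\le\eta_k$ for all $t$. For fixed $k$ and $l$, convergence of the kernels gives, uniformly in $t$,
$$
\lim_n\|D_k(t)x_n-\theta_k(t)D_l(\delta)x_n\|=\|d_k(t)-\theta_k(t)d_l(\delta)\|\le\eta_k+\eta_l .
$$
It also gives $\lim_n\|D_l(\delta)x_n\|=\|d_l(\delta)\|\in[0.9,1.1]$.

Now choose $n_1<n_2<\cdots$ inductively. Write $y_l=D_l(\delta)x_{n_l}$, and let $\mathcal C_l$ be the compact set $\{D_k(t)x_{n_l}:k\le l,\ 0\le t\le\delta\}$. Take $n_l$ so large that

1. $0.8\le\|y_l\|\le1.2$;
2. $\|D_k(t)x_{n_l}-\theta_k(t)y_l\|\le3\eta_k$ for all $k\le l$ and all $t$;
3. $|\langle y,y'\rangle|\le2^{-l}\eta_l^2$ for all $y\in\mathcal C_l$ and $y'\in\mathcal C_1\cup\dots\cup\mathcal C_{l-1}$.

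The third requirement can be met because $x_n\to0$ weakly and the vectors $D_k(t)^*y'$ involved form a compact set.

We have $\sum_l(l-1)2^{-l}=1$. Hence the off-diagonal entries of the Gram matrix of $(y_l)$ have absolute sum at most $0.02$. It follows that $Je_l=y_l$ defines a bounded operator with $\|J\xi\|\ge\|\xi\|/2$. Let $J^+$ be a bounded left inverse of $J$, let $\Xi e_l=x_{n_l}$, and put $Z_k(t)=D_k(t)\Xi J^+$.

Fix $k$ and $t$. For $l\ge k$, let
$$
f_l=(Z_k(t)-\theta_k(t)I)Je_l=D_k(t)x_{n_l}-\theta_k(t)y_l .
$$
The Gram matrix of $(f_l)_{l\ge k}$ has diagonal entries at most $9\eta_k^2$. Its off-diagonal entries have absolute sum at most $8\eta_k^2$. For $\xi$ supported on $\{l\ge k\}$, we conclude that
$$
\Big\|\sum_l\xi_lf_l\Big\|\le\sqrt{17}\,\eta_k\|\xi\|\le10\eta_k\|J\xi\|,
$$
which is (7). ∎

The second lemma carries infinitely many directions across a long interval without letting them degenerate. It relies on time invariance, and it fails for the system in Remark 2.

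**Lemma 6.** *Let $\tau>T_0$, and let $J_0,J_1\in\mathcal L(\ell^2,\mathcal X)$ be bounded below. There are a selection $w$ and a trajectory $Z$ on $[0,\tau]$ from $J_0w$ to $J_1w$ such that $Z(t)$ is bounded below, uniformly in $t$.*

*Proof.* Call a trajectory on $[0,\tau]$ a *loop* if it vanishes at both ends. We first show that, for each $t_*\in(0,\tau)$, some loop is not compact at $t_*$.

Pick $h>0$ with $\tau-h>T_0$. Follow $W(0,t)$ on $[0,h]$, and return to $0$ on $[h,\tau]$ by (T3). This gives a loop $L$, and $L(h)$ is not compact by (6). The set of times at which $L$ is not compact is open. Let $(\alpha,\beta)$ be one of its components, so that $L(\alpha)$ and $L(\beta)$ are compact. Choose $\sigma$ such that
$$
t_*\in(\alpha+\sigma,\beta+\sigma)\subseteq(0,\tau).
$$
Shift $L|_{[\alpha,\beta]}$ by $\sigma$ as in (T1), and extend it to $[0,\tau]$ by constants. The result has compact end values $C_0,C_1$ and is not compact at $t_*$. Subtracting the compact-valued trajectory $C_0+\Gamma(t)(C_1-C_0)$ gives the required loop.

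A noncompact operator is bounded below on some infinite-dimensional closed subspace. After multiplication on the right by an isometry from $\ell^2$, our loop is therefore bounded below at $t_*$, and hence near $t_*$.

Let $L_0$ be any trajectory from $J_0$ to $J_1$. It is bounded below near $0$ and near $\tau$. By compactness of $[0,\tau]$, there are loops $L_1,\dots,L_m$ and $c>0$ such that, at each $t$, at least one of $L_0(t),\dots,L_m(t)$ is bounded below by $c$. Apply Lemma 1 to the compact set of all operators $L_i(t)^*L_j(t)$, with $\eta=c^2/(2m(m+1))$. Then $Z=\sum_{i=0}^mL_iw_i$ satisfies
$$
Z(t)^*Z(t)\succeq\big(c^2-m(m+1)\eta\big)I=\tfrac12c^2I .
$$
It joins $J_0w_0$ to $J_1w_0$. ∎

We now convert these trajectories into feedback gains.

**Proposition 2.** *Let $\delta>0$ and $\tau>T_0$. There are $Y\in\mathrm{GL}(\mathcal X)$, $\varepsilon_0>0$, a nondecreasing function $c(\cdot)$, and balanced subspaces $S_\kappa=U_\kappa S_1$, where the unitaries $U_\kappa$ are continuous in $\kappa\in[1,\infty)$, with the following properties.*

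*a) $Yx=x$ for every $x\in S_\kappa$ and every $\kappa$.*

*b) If $\|Y'-Y\|\le\varepsilon_0$, then $Y'e^{-\delta A}\in\mathcal R_\tau$, with a gain that is continuous in $Y'$.*

*c) If $G\in\mathcal G_{S_\kappa}$ and $\kappa\ge c(\nu(G))$, then there is $\tilde G$ such that*
$$
e^{\delta A}\tilde G\in\mathcal R_\delta,\qquad\|\tilde G-G\|\le c(\nu(G))/\kappa .
$$
*Both $\tilde G$ and the gain are continuous in $(\kappa,G)$.*

*Proof.* Take $J$ from Lemma 5, and apply Lemma 6 with $J_0=e^{\delta A}J$ and $J_1=e^{-\tau A}J$. Replacing $J$ by $Jw$ preserves (7). We may thus assume that a trajectory $Z$, uniformly bounded below, joins $e^{\delta A}J$ to $e^{-\tau A}J$. Let $V$ be its input, and apply the gain
$$
K_0(t)=V(t)\big(Z(t)^*Z(t)\big)^{-1}Z(t)^*e^{-tA}.
$$
Let $X_0$ be the closed-loop trajectory given by (T2). The maps $Z(t)$ and $X_0(t)Z(0)$ solve the same linear integral equation, so they coincide. Hence $Y=e^{\tau A}X_0(\tau)e^{\delta A}$ satisfies $YJ=J$.

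For $Y'$ close to $Y$, the trajectory
$$
X_0(t)+\Gamma(t)e^{-\tau A}(Y'-Y)e^{-\delta A}
$$
starts at $I$, has invertible values, and ends at $e^{-\tau A}Y'e^{-\delta A}$. By (T2), this proves b).

Next, choose pairwise disjoint selections $v_1,v_2,\dots$ such that all indices of $v_k$ exceed $k$. For $\kappa=k+s$ with $0\le s\le1$, put
$$
S_\kappa=\operatorname{range}J\big(\cos\tfrac{\pi s}2\,v_k+\sin\tfrac{\pi s}2\,v_{k+1}\big),
$$
$$
Z_\kappa=(1-s)Z_k+sZ_{k+1},\qquad\theta_\kappa=(1-s)\theta_k+s\theta_{k+1}.
$$
The subspaces $S_\kappa$ are balanced and satisfy a). Their orthogonal projections $P_\kappa$ form a continuous path, so $S_\kappa=U_\kappa S_1$ for a continuous path of unitaries. By (7), the error $E(t)=(Z_\kappa(t)-\theta_\kappa(t)I)P_\kappa$ satisfies
$$
E(0)=0,\qquad\|E(t)\|\le1/k\le2/\kappa .
$$

Let $G\in\mathcal G_{S_\kappa}$. Apply Lemma 4 to $U_\kappa^*GU_\kappa\in\mathcal G_{S_1}$ and conjugate back, obtaining $G=(I+M_q)\cdots(I+M_1)$. The polynomial
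$$
g(\theta)=(I+\theta M_q)\cdots(I+\theta M_1),\qquad0\le\theta\le1,
$$
joins $I$ to $G$ within $\mathcal G_{S_\kappa}$. In particular, $g'=P_\kappa g'$. The norms of $g(\theta)^{-1}$, $g'(\theta)$, and $g''(\theta)$ are bounded in terms of $\nu(G)$, independently of $\kappa$.

Let $V_\kappa$ be the input of $Z_\kappa$. Let $X$ be the trajectory with $X(0)=I$ and input $V_\kappa(t)g'(\theta_\kappa(t))$. Integration by parts gives
$$
X(t)-g(\theta_\kappa(t))=E(t)g'(\theta_\kappa(t))-\int_0^tE(r)g''(\theta_\kappa(r))\dot\theta_\kappa(r)\,\mathrm dr .
$$
The right-hand side has norm at most $2(\sup\|g'\|+\sup\|g''\|)/\kappa$. Hence $X(t)$ is invertible for all $t$ once $\kappa$ exceeds a bound depending only on $\nu(G)$. The input is continuous in $(\kappa,G)$, so c) follows from (T2) with $\tilde G=X(\delta)$. ∎

The errors made on the short intervals can be canceled exactly on the long ones.

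**Proposition 3.** *In the setting of Proposition 2, there are $\varepsilon>0$ and a nondecreasing function $\kappa_0(\cdot)$ with the following property. Let $m\in\{1,2\}$ and*
$$
F=G_{m+1}(I+N_m)\cdots G_2(I+N_1)G_1,
$$
*where $G_i\in\mathcal G_{S_\kappa}$, $\|N_i\|\le\varepsilon$, and $\kappa\ge\kappa_0(\max_i\nu(G_i))$. Then*
$$
e^{\delta A}Y^mF\in\mathcal R_{m\tau+(m+1)\delta},
$$
*with a gain that is continuous in $\kappa$ and the factors.*

*Proof.* Put $H_i=Y^{i-1}G_iY^{1-i}$ and $Y_i=Y^i(I+N_i)Y^{1-i}$. Then
$$
Y^mF=H_{m+1}Y_m\cdots H_2Y_1H_1,
$$
and $H_i\in\mathcal G_{S_\kappa}$ by a). Choose $\varepsilon$, depending only on $Y$ and $\varepsilon_0$, so that $\|Y_i-Y\|\le\varepsilon_0/2$.

Let $\tilde H_i$ be the approximations given by c). Define
$$
\tilde Y_1=\tilde H_2^{-1}H_2Y_1H_1\tilde H_1^{-1},\qquad\text{and, if }m=2,\quad\tilde Y_2=\tilde H_3^{-1}H_3Y_2 .
$$
Then $Y^mF=\tilde H_{m+1}\tilde Y_m\cdots\tilde H_2\tilde Y_1\tilde H_1$. By c), we have $\|\tilde Y_i-Y_i\|\le\varepsilon_0/2$ once $\kappa$ exceeds a bound depending only on $\max_i\nu(G_i)$. Thus b) applies to each $\tilde Y_i$.

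Concatenate the gains that produce
$$
e^{\delta A}\tilde H_1,\quad\tilde Y_1e^{-\delta A},\quad\dots,\quad e^{\delta A}\tilde H_{m+1},
$$
in this order. By time invariance, the resulting transition operator is $e^{\delta A}Y^mF$. Each of these gains is continuous in the data. ∎

## VI. Controllability Analysis of the State Transition Operator

The lower bounds on the time rest on two observations. First, for any trajectory $X$ on $[0,T]$, the Cauchy–Schwarz inequality gives a constant $c_X$ such that
$$
\|X(t)^*\xi-X(s)^*\xi\|\le c_X\|W(s,t)^{1/2}\xi\|,\qquad\xi\in\mathcal X,\ s\le t. \tag{8}
$$
Second, suppose that $W\succeq0$ is injective but not invertible. By the spectral theorem, there is an orthonormal sequence $\xi_n$ with $W^{1/2}\xi_n\to0$. After passing to a subsequence, its span has infinite codimension. We call such a sequence a *null sequence* of $W$.

*Proof of Theorem 1.* Clearly ii) implies i).

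We show that i) implies iii). Suppose that $T\le2T_0$, and let $W_1=W(0,T/2)$ and $W_2=W(T/2,T)$. Neither operator is invertible. By (4), either both are injective or neither is. In the first case, let $\xi_n$ and $\zeta_n$ be null sequences of $W_1$ and $W_2$. In the second case, let them be constant sequences of unit vectors in the respective kernels. In both cases there is a unitary $O$ with $O\zeta_n=\xi_n$ for all $n$.

Suppose that a gain achieves $\Phi(T)=2e^{TA}O^*$. Then $X(t)=e^{-tA}\Phi(t)$ satisfies $X(0)=I$ and $X(T)^*\zeta_n=2\xi_n$. Applying (8) on each half of $[0,T]$ gives
$$
X(T/2)^*\xi_n-\xi_n\to0,\qquad X(T/2)^*\zeta_n-2\xi_n\to0 .
$$
Hence $X(T/2)^*(\zeta_n-2\xi_n)\to0$, although $\|\zeta_n-2\xi_n\|\ge1$. This contradicts the invertibility of $X(T/2)$. Thus $2e^{TA}O^*\notin\mathcal R_T$.

It remains to show that iii) implies ii). Write $T=2\tau+3\delta$ with $\tau>T_0$ and $\delta>0$, and take the objects given by Propositions 2 and 3. For $\Phi_{\mathrm f}\in\mathrm{GL}(\mathcal X)$, put
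$$
F=Y^{-2}e^{-\delta A}\Phi_{\mathrm f}.
$$
For each $\kappa$, apply Proposition 1 with $S=S_1$ to $U_\kappa^*FU_\kappa$, and conjugate back. This gives a factorization (5) with $G_i\in\mathcal G_{S_\kappa}$ and $\|N_i\|\le\varepsilon$, whose factors are continuous in $(\kappa,F)$.

Unitary conjugation preserves $\nu$. Therefore $\nu(G_i)\le\psi(\nu(F))$ for a nondecreasing function $\psi$ that does not depend on $\kappa$. Choose a continuous function $\bar\kappa\ge\max\{1,\kappa_0\circ\psi\}$, and set $\kappa=\bar\kappa(\nu(F))$. Proposition 3 with $m=2$ now gives a gain with
$$
\Phi(T)=e^{\delta A}Y^2F=\Phi_{\mathrm f}.
$$
This gain is continuous in $\Phi_{\mathrm f}$. ∎

**Remark 3.** The gain is assembled in four steps. First, split $[0,T]$ into intervals of lengths $\delta,\tau,\delta,\tau,\delta$, and construct $J$ and $Y$, which do not depend on the target. Second, choose the accuracy $\kappa$ from $\nu(F)$ and compute (5). Third, realize the conjugated factors $H_1,H_2,H_3$ approximately on the three short intervals. Fourth, use small perturbations of $K_0$ on the two long intervals to apply the shears and cancel the errors.

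## VII. Reachability Analysis of the State Covariance Operator

A target covariance does not determine the transition operator. We use this freedom to find a transition operator that needs only one long interval.

**Lemma 7.** *Let $T>T_0$. There is $\Theta\in\mathrm{GL}(\mathcal X)$ with the following property. For every $C>0$, there is a balanced subspace $S$ such that $\Theta F\in\mathcal R_T$ whenever $F\in\mathrm{GL}(\mathcal X)$ satisfies*
$$
\nu(F)\le C\quad\text{and}\quad\|PF^*\xi\|\ge\|\xi\|\ \text{ for all }\xi\in S^\perp. \tag{9}
$$

*Proof.* Write $T=\tau+2\delta$ with $\tau>T_0$ and $\delta>0$, and put $\Theta=e^{\delta A}Y$. Suppose that (9) holds with $S=S_\kappa$. Then $\rho=P^\perp F$ satisfies the hypothesis of Lemma 3, with $bb^*\succeq I$. Hence $P^\perp F=P^\perp(I+N_1)G_1$, and $G_2=FG_1^{-1}(I-N_1)$ belongs to $\mathcal G_{S_\kappa}$.

We thus have $F=G_2(I+N_1)G_1$, with $\nu(G_1)$ and $\nu(G_2)$ bounded in terms of $C$, independently of $\kappa$. Choose $\kappa$ large enough in terms of $C$, and apply Proposition 3 with $m=1$. ∎

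To arrange (9), we use the following construction. Let $F_0\in\mathrm{GL}(\mathcal X)$, and let $S$ be balanced. Let $Q$ be the orthogonal projection onto $F_0^{-1}S$, let $R$ be given by Lemma 2, and let $\iota:\ell^2\to S^\perp$ be unitary. Define
$$
M=\big(I-QR(R^*QR)^{-1}R^*\big)F_0^{-1}\iota .
$$
Since $P^\perp F_0Q=0$, we have
$$
R^*M=0,\qquad P^\perp F_0M=\iota,\qquad\|M\|\le9\nu(F_0). \tag{10}
$$
For any selection $w$, the operator $N=Mw^*R^*$ therefore satisfies $N^2=0$ and
$$
\|P(F_0N)^*\xi\|=\|PRw\iota^*\xi\|\ge\tfrac13\|\xi\|,\qquad\xi\in S^\perp. \tag{11}
$$

*Proof of Theorem 2.* For $F\in\mathrm{GL}(\mathcal X)$, the min-max principle gives
$$
\|F^{-1}\|^{-2}\lambda_k(\Sigma_0)\le\lambda_k(F\Sigma_0F^*)\le\|F\|^2\lambda_k(\Sigma_0).
$$
Conversely, let $\Sigma_{\mathrm f}\in\mathcal E$. Map an ordered orthonormal eigenbasis of $\Sigma_0$ to one of $\Sigma_{\mathrm f}$, scaling the $k$th vector by $(\lambda_k(\Sigma_{\mathrm f})/\lambda_k(\Sigma_0))^{1/2}$. This defines an invertible $F$ with $F\Sigma_0F^*=\Sigma_{\mathrm f}$. Thus
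$$
\mathcal E=\{F\Sigma_0F^*:F\in\mathrm{GL}(\mathcal X)\}\supseteq\mathcal S_T .
$$

First, suppose that $T>T_0$, and let $\Sigma_{\mathrm f}\in\mathcal E$. Choose $F_0\in\mathrm{GL}(\mathcal X)$ with $(\Theta F_0)\Sigma_0(\Theta F_0)^*=\Sigma_{\mathrm f}$. Put
$$
\Lambda=3\|F_0\|+6,\qquad C=1+\nu(F_0)\big(1+9\Lambda\nu(F_0)\big).
$$
Take $S$ from Lemma 7, and construct $R$ and $M$ as above. By (10) and (11), for every selection $w$, the operator $F_1=F_0(I+\Lambda N)=F_0e^{\Lambda N}$ satisfies
$$
\nu(F_1)\le C-1,\qquad\|PF_1^*\xi\|\ge2\|\xi\|\quad(\xi\in S^\perp).
$$
Consequently, there is $\eta>0$, independent of $w$, such that $F=F_0e^{\Lambda L}$ satisfies (9) whenever $\|L-N\|\le2\eta$.

We now choose $w$ and $L$ so that $e^{\Lambda L}$ preserves $\Sigma_0$. Since $\Sigma_0$ has dense range, there are vectors $y_n$ with
$$
\sum_n\|\Sigma_0y_n-Me_n\|\le\eta .
$$
Since $\Sigma_0$ is compact, we have $\Sigma_0Re_m\to0$. We can therefore choose $w$ so that the unit vectors $r_n=Rwe_n$ satisfy
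$$
\sum_n\|y_n\|\,\|\Sigma_0r_n\|\le\eta .
$$
Writing $ab^*$ for the operator $x\mapsto\langle x,b\rangle a$, we have $N=\sum_n(Me_n)r_n^*$. Hence the series
$$
L=\sum_n\big[(\Sigma_0y_n)r_n^*-(\Sigma_0r_n)y_n^*\big]
$$
converges strongly, and $\|L-N\|\le2\eta$. Each term becomes skew-adjoint when multiplied on the right by $\Sigma_0$. Thus $L\Sigma_0+\Sigma_0L^*=0$, which implies $e^{\Lambda L}\Sigma_0e^{\Lambda L^*}=\Sigma_0$. By Lemma 7, the operator $\Theta F_0e^{\Lambda L}$ belongs to $\mathcal R_T$, and it steers $\Sigma_0$ to $\Sigma_{\mathrm f}$.

Next, suppose that $T\le T_0$, so that $W=W(0,T)$ is not invertible. If $e^{TA}\hat\Sigma e^{TA^*}\in\mathcal S_T$, then $\hat\Sigma=X(T)\Sigma_0X(T)^*$ for a trajectory with $X(0)=I$. By (8), there is a constant $c$ such that
$$
\|\hat\Sigma^{1/2}\xi\|=\|\Sigma_0^{1/2}X(T)^*\xi\|\le\|\Sigma_0^{1/2}\xi\|+c\|W^{1/2}\xi\|,\qquad\xi\in\mathcal X. \tag{12}
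$$
It suffices to find $\hat\Sigma\in\mathcal E$ that violates (12) for every $c$. If $W$ has a nonzero kernel, take $\hat\Sigma=2\Sigma_0$.

Otherwise, let $\xi_n$ be a null sequence of $W$. Compactness gives $\Sigma_0^{1/2}\xi_n\to0$. After passing to a subsequence, we may assume that
$$
\|\Sigma_0^{1/2}\xi_n\|+\|W^{1/2}\xi_n\|\le\lambda_{2n}(\Sigma_0)^{1/2}/n .
$$
Choose an orthonormal basis $(f_k)$ with $f_{2n}=\xi_n$. Then $\hat\Sigma=\sum_k\lambda_k(\Sigma_0)f_kf_k^*$ belongs to $\mathcal E$ and violates (12) at $\xi_n$ for large $n$. ∎

*Proof of Corollary 1.* Let $F_0=\Theta^{-1}$ and $\Lambda=3\|F_0\|\max_{z\in\Omega}|z|+3$. For a balanced $S$, construct $R$ and $M$ as above. By (10), both summands in $\mathcal X=\ker R^*\oplus\operatorname{range}R$ are infinite-dimensional.

Let $D=D_1\oplus D_2$, where each $D_i$ is a normal operator with spectrum $\Omega$ and with eigenvalues dense in $\Omega$. One may take diagonal operators, with $2\times2$ diagonal blocks in the real case. The operator
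$$
\Phi_{\mathrm f}=D+\Lambda MR^*
$$
is block upper triangular. Its spectrum is contained in $\Omega$ and contains the eigenvalues of $D_1$, so it equals $\Omega$.

By (11), the operator $F=F_0\Phi_{\mathrm f}$ satisfies the second condition in (9). By (10), $\nu(F)$ is at most a constant $C$ that does not depend on $S$. Taking $S$ from Lemma 7 for this $C$ gives $\Phi_{\mathrm f}=\Theta F\in\mathcal R_T$. Finally, extend the gain periodically. ∎

## VIII. Examples

### A. Transport on a Circle

Consider $\partial_tx+\partial_zx=\mathbf 1_\omega u$ on $L^2(\mathbb R/\mathbb Z)$, where $\omega$ is an arc of length $\ell\in(0,1)$. The Gramian $W(0,t)$ is multiplication by $\int_0^t\mathbf 1_\omega(z+s)\,\mathrm ds$, so $T_0=1-\ell$. All covariances in $\mathcal E$ are reachable exactly when $T>1-\ell$. All invertible operators are reachable exactly when $T>2(1-\ell)$.

### B. Waves on a Compact Manifold

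Let $\mathcal M$ be a compact connected Riemannian manifold without boundary, and let $b\in C^\infty(\mathcal M)$. Consider
$$
\partial_t^2y-\Delta y+y=b\,u
$$
on $H^1(\mathcal M)\times L^2(\mathcal M)$. Let $L_b$ be the supremum of the lengths of the geodesic segments on which $b$ vanishes. The system is exactly controllable in every time greater than $L_b$, and in no time smaller than $L_b$ [17], [18]. Hence $T_0=L_b$. Every invertible operator on the energy space can be realized by a feedback force supported in $\operatorname{supp}b$ if and only if $T>2L_b$.

### C. The Schrödinger Equation on a Torus

Let $\omega\subset\mathbb T^d$ be nonempty and open. The equation $i\partial_t\psi+\Delta\psi=\mathbf 1_\omega u$ is exactly controllable on $L^2(\mathbb T^d)$ in every positive time [19], so $T_0=0$. Every invertible operator, and in particular every unitary one, is therefore a closed-loop propagator in arbitrarily short time. The gain can be chosen continuously in the target.

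## IX. Concluding Remarks

For a reversible, infinite-dimensional LTI system with a bounded input operator, prescribing the covariance has the same time threshold as prescribing a single state. The threshold for prescribing the entire transition operator is exactly twice as large. Continuous dependence on the target operator requires no additional time.

Several questions remain open. Our feedback law is continuous, but we do not know whether it can be made smooth. The construction passes to subsequences and gives no explicit bound on the gain. It would also be of interest to describe $\mathcal R_T$ exactly for $T\le2T_0$, and to treat boundary control, where the Gramian need not be norm continuous in time.

## Appendix

*Proof of Lemma 1.* For fixed $i$, the set $\{Ce_i,C^*e_i:C\in\mathcal C\}$ is compact in $\ell^2$, so the coordinates of its elements tend to zero uniformly. We can therefore choose $n_1<n_2<\cdots$ inductively so that
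$$
\sum_{i<j}\big(|\langle Ce_{n_i},e_{n_j}\rangle|+|\langle Ce_{n_j},e_{n_i}\rangle|\big)\le2^{-j}\eta
$$
for each fixed $j$ and every $C\in\mathcal C$. Partition $\{n_j\}$ into $m+1$ infinite sets, and take the corresponding selections. For $i\ne j$, the entries of $w_i^*Cw_j$ have absolute sum at most $\eta$. ∎

*Proof of Lemma 2.* We proceed in four steps.

*Step 1: one projection.* Let $x$ and $y$ be isometries from $\ell^2$ into the ranges of $P$ and $Q$. By Lemma 1, after composing them with selections, we may assume that $\|x^*y\|\le0.05$. Put $r=x+y$. Then $\|Pr\xi\|\ge\|x^*r\xi\|\ge0.95\|\xi\|$, and the same lower bound holds for $Q$. Moreover, $r^*r\preceq2.1I$. Hence
$$
r^*(P-\tfrac38I)r\succ0,\qquad r^*(Q-\tfrac38I)r\succ0. \tag{13}
$$

*Step 2: paths of isometries.* Disjoint selections $w,w'$ are joined by the isometries $\cos\phi\,w+\sin\phi\,w'$, $0\le\phi\le\pi/2$. More generally, suppose that the index sets of $w$ and $w'$ have infinite complements. Choose disjoint infinite subsets of these two complements. They give a chain of four selections from $w$ to $w'$ in which consecutive members are disjoint. Thus $w$ and $w'$ are again joined by a continuous path of isometries. Below, $v$ denotes the selection $ve_n=e_{2n}$.

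*Step 3: construction on a simplicial complex.* The projections of infinite rank form a metric space. Take a locally finite open cover of it by sets of diameter at most $1/16$. Choose a point $Q_\alpha$ in each set and a subordinate partition of unity $(\chi_\alpha)$. Let $\mathcal N$ be the nerve of the cover, with the weak topology. For $\lambda\in\mathcal N$, put $Q(\lambda)=\sum_\alpha\lambda_\alpha Q_\alpha$.

Call $r\in\mathcal L(\ell^2,\mathcal X)$ *good at $\lambda$* if
$$
r^*(P-\tfrac14I)r\succ0,\qquad r^*(Q(\lambda)-\tfrac14I)r\succ0. \tag{14}
$$
This condition is open in $(r,\lambda)$. It is preserved, with the same lower bounds, when $r$ is multiplied on the right by an isometry. If $\alpha$ is a vertex of a simplex $\Delta$, then $\|Q(\lambda)-Q_\alpha\|\le1/8$ on $\Delta$. By (13), some constant $r_\Delta$ is therefore good at every point of $\Delta$.

We construct continuous maps $r_k$ on the $k$-skeleta of $\mathcal N$, good at every point, such that
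$$
r_{k+1}=r_kv\quad\text{on the }k\text{-skeleton}. \tag{15}
$$
Step 1 provides $r_0$. Given $r_k$, we extend $r_kv$ over each $(k+1)$-simplex $\Delta$ separately.

On the compact boundary $\partial\Delta$, both $r_k(\lambda)$ and $r_\Delta$ satisfy (14) with a common lower bound $c>0$. Apply Lemma 1, with $\eta=c/2$, to the compact set of operators
$$
r_k(\lambda)^*(P-\tfrac14I)r_\Delta,\qquad r_k(\lambda)^*(Q(\lambda)-\tfrac14I)r_\Delta,\qquad\lambda\in\partial\Delta .
$$
We obtain disjoint selections $w,w'$ such that
$$
\cos\phi\;r_k(\lambda)w+\sin\phi\;r_\Delta w'
$$
is good at $\lambda$ for all $\phi$ and all $\lambda\in\partial\Delta$. By Step 2, a path of isometries joins $v$ to $w$. Together these give a homotopy on $\partial\Delta$, through good operators, from $r_kv$ to the constant $r_\Delta w'$.

By compactness and openness, this homotopy remains good when it is placed in a sufficiently thin collar of $\partial\Delta$. Extend it by $r_\Delta w'$ over the rest of $\Delta$. This defines $r_{k+1}$.

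*Step 4: assembling the skeleta.* The map $\chi(Q)=(\chi_\alpha(Q))_\alpha$ takes values locally in a finite subcomplex of $\mathcal N$. Hence it is continuous, and the dimension of the smallest simplex containing $\chi(Q)$ is locally bounded. Choose a continuous function $d(Q)$ that exceeds this dimension by at least one.

Let $v_s$, $0\le s\le1$, be a path of isometries from $v$ to $v^2$. For $d(Q)=k+s$, with $k$ an integer and $0\le s\le1$, set
$$
r(Q)=r_k(\chi(Q))\,v_s .
$$
By (15), the two definitions agree when $d(Q)$ is an integer. Thus $r(Q)$ is continuous, and it is good at $\chi(Q)$. Since $\|Q(\chi(Q))-Q\|\le1/16$, we obtain
$$
r^*(P-\tfrac18I)r\succ0,\qquad r^*(Q-\tfrac18I)r\succ0 .
$$
In particular, $r^*r\succ0$. The isometry $R=r(r^*r)^{-1/2}$ has the required properties. ∎

*Proof of Lemma 4.* Every $G\in\mathcal G_S$ factors as
$$
G=\begin{bmatrix}I&0\\c&d\end{bmatrix}=\begin{bmatrix}I&0\\c&I\end{bmatrix}\begin{bmatrix}I&0\\0&d\end{bmatrix},\qquad d\in\mathrm{GL}(S). \tag{16}
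$$
The first factor is a shear in $\mathcal G_S$. A shear of the space $S$, extended by the identity, is also a shear in $\mathcal G_S$. It therefore suffices to factor $d$ into shears of $S$.

Fix a balanced subspace $S'$ of $S$. Apply Proposition 1 to $d$ in the Hilbert space $S$, and then apply (16) to the three factors in $\mathcal G_{S'}$. This expresses $d$ as a product of five shears and three operators of the form $a\oplus I$, where $a\in\mathrm{GL}(S')$.

Identify $S\ominus S'$ with $S'\oplus S'\oplus\cdots$. As in [14],
$$
a\oplus I\oplus I\oplus\cdots=(a\oplus a^{-1}\oplus a\oplus a^{-1}\oplus\cdots)(I\oplus a\oplus a^{-1}\oplus a\oplus\cdots).
$$
Whitehead's identity states that $a\oplus a^{-1}=\omega(a)\,\omega(-I)$, where
$$
\omega(a)=\begin{bmatrix}I&a\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-a^{-1}&I\end{bmatrix}\begin{bmatrix}I&a\\0&I\end{bmatrix}=\begin{bmatrix}0&a\\-a^{-1}&0\end{bmatrix}.
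$$
A direct sum of uniformly bounded shears is a shear. Hence each $a\oplus I$ is a product of twelve shears, and the total number of factors does not depend on $G$. Every operation above is continuous in $G$ and is bounded in terms of $\nu(G)$. ∎
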